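\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fa}{\mathfrak a}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Shorter Treatment Cycles in Reaction--Diffusion Models of Chemotherapy: a Nonlinear Monotonicity Principle and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At equal dose intensity, is a tumour better controlled by shorter treatment cycles? We answer this question for scalar reaction--diffusion models in a bounded heterogeneous tissue, with a possibly nonlinear boundary flux and per capita loss rates that are nondecreasing in the density. For every bounded protocol and every initial density lying between two positive constants, the long-run mean of an explicit integral, the intrinsic burden, is a nondecreasing function of the cycle length. This follows from an exact finite-horizon identity and extends the frequency monotonicity of the periodic principal eigenvalue to nonlinear equations. For Gompertz growth with a constant rate and a linear boundary condition, the mean and the peak of the squared $L^2$ norm are both monotone. We also prove a converse for smooth time-independent tissues with strict crowding, near any smooth positive steady dose under which the tumour persists. There, up to a factor and an additive constant, the intrinsic burden is the only smooth integral of the density with a monotone mean, and the Gompertz case is the only one in which the $L^2$ mean or the $L^2$ peak is monotone. In particular, for the power-law model of Lassounon, Belmiloudi and Haddou, a shorter cycle can raise the cost and can violate the state constraint.
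\end{abstract}

\noindent\textbf{Keywords:} Cancer chemotherapy; Metronomic therapy; State constraint; Nonlinear boundary condition; Monotonicity in frequency; Gompertz growth.

\section{Introduction and Problem Statement}
\subsection{Motivation}

Chemotherapy is usually given in cycles, in which exposure to the drug alternates with rest. Metronomic therapy uses smaller doses at shorter intervals \cite{HBB}. Mathematical arguments in its favour exist for ordinary differential equations, see e.g.\ \cite{FPS}. In a spatial model the question is harder, because the drug may reach different sites at different times while the cells move between them.

Lassounon, Belmiloudi and Haddou \cite{LBH} studied the optimal treatment of an invasive tumour whose density solves
\begin{equation}\label{model}
\begin{cases}
\partial_t u-\dv(D\nabla u)=K_2u-K_1u^{\rho_1}-\alpha_0\varphi u&\text{in }\Omega,\\
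-D\nabla u\cdot\mathbf n=K_3u^{\rho_2}&\text{on }\Gamma=\partial\Omega,\\
u(0)=u_0 .
\end{cases}
\end{equation}
Here $\rho_1,\rho_2>1$, $\alpha_0>0$, the coefficients $D,K_i$ lie between positive constants, and the drug concentration satisfies $0\le\mathbf a(x)\le\varphi\le\mathbf b(x)$. They minimise
\begin{equation}\label{cost}
\frac12\int_0^T\!\!\int_\Omega u^2+\frac{\lambda}{p_c}\int_0^T\!\!\int_\Omega\varphi^{p_c}
\qquad\text{subject to}\qquad \|u(t)\|_{L^2(\Omega)}^2\le\zeta ,
\end{equation}
derive optimality conditions, and simulate an uninterrupted treatment. Protocols with rest periods, localised in space, are left as the next problem.

We study the basic design question for such protocols. Fix a pattern $\varphi(s,x)$, for instance $1$-periodic in $s$, and administer $\varphi(t/\tau,x)$, so that $\tau$ is the cycle length. The mean dose at each point, the maximal concentration, the fraction of time at rest and the mean toxicity in \eqref{cost} are all independent of $\tau$. \emph{Does a smaller $\tau$ give a smaller tumour?} Whenever we refer to \eqref{model}, its coefficients $D,K_i$ are taken independent of time.

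For linear equations the answer is known. Hutson, Shen and Vickers \cite{HSV} compared a time-dependent growth rate with its average. Liu, Lou, Peng and Zhou \cite{LLPZ} proved that the periodic principal eigenvalue is monotone in the frequency, as conjectured in \cite{HMP}. Extensions to systems and to nonlocal dispersal are given in \cite{Liu,WLSV}, and non-periodic linear equations are studied in \cite{LLW}. These results concern the linearisation at $u=0$. They decide whether a tumour is eradicated, but do not compare the sizes of tumours that persist. Optimal steady treatments under Gompertz growth are studied in \cite{BGP}. We are not aware of an earlier theorem that orders the solutions of the nonlinear spatial problem by cycle length.

We obtain the following results.
\begin{itemize}
\item \textbf{A nonlinear monotonicity principle.} To any growth law and boundary flux with nondecreasing per capita loss we attach an \emph{intrinsic burden} $B$. For \eqref{model} it is
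\begin{equation}\label{Bpower}
B(u)=\frac{\rho_1-1}{\rho_1+1}\int_\Omega K_1u^{\rho_1+1}+\frac{\rho_2-1}{\rho_2+1}\int_\Gamma K_3u^{\rho_2+1}.
\end{equation}
Under (H1)--(H3) below, its long-run mean is nondecreasing in $\tau$ for every bounded measurable protocol, periodic or not (Theorem \ref{thm:main}). No smallness is assumed.
\item \textbf{The state constraint.} For Gompertz growth with a constant rate and a linear boundary condition, $B$ is a multiple of $\|u\|_{L^2}^2$. We then compare the $L^2$ norms at each instant, with a sharp inequality (Theorem \ref{thm:gomp}). In this case shortening the cycle preserves a constant bound $\zeta$ in \eqref{cost}.
\item \textbf{A converse.} Consider a smooth time-independent tissue with strict crowding, and protocols near a smooth positive steady dose under which the tumour persists. The only smooth integrals $\int j(x,u)$ with a monotone mean are $cB+\text{const}$ with $c\ge0$. The $L^2$ mean and the $L^2$ peak are monotone only in the Gompertz case. Otherwise the order is reversed by some protocol for any two prescribed cycle lengths (Theorem \ref{thm:conv} and Corollary \ref{cor:char}).
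\end{itemize}

Two ideas come from \cite{LLPZ}: differentiating in the frequency against an adjoint solution $v$, and the dissipation $uv|\nabla\log(v/u)|^2$. The new step is the choice of the source and the terminal value of the adjoint equation. It gives a sign to the nonlinear terms and to the endpoint terms, and it identifies $B$. The converse combines a small-amplitude expansion, as in periodic control \cite{BFG}, with rapidly oscillating travelling waves of drug.

Section \ref{sec:wp} collects standard facts, proved in the Appendix. Section \ref{sec:mono} contains the monotonicity theorems and Section \ref{sec:conv} the converse. Section \ref{sec:app} returns to \eqref{cost}, and Section \ref{sec:end} concludes.

\subsection{Definitions and General Assumptions}

Let $\Omega\subset\R^m$, $m\ge1$, be a smooth bounded connected open set with outer normal $\mathbf n$. Let $\nu$ be the sum of the Lebesgue measure on $\Omega$ and the surface measure on $\Gamma$. Integrals in $\dd\nu$ are over $\overline\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ for the duality between $H^1(\Omega)'$ and $H^1(\Omega)$.

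We use the phase $s=t/\tau$ as time variable. Let $r(s,x,\xi)$ be the net per capita loss rate at density $\xi$. Its values for $x\in\Omega$ and for $x\in\Gamma$ are unrelated. The equation is
\[
\tau^{-1}\partial_su-\dv(D\nabla u)+u\,r(s,x,u)=0\ \text{ in }\Omega,\qquad D\nabla u\cdot\mathbf n+u\,r(s,x,u)=0\ \text{ on }\Gamma .
\]
With $\fd(u,\psi)=\int_\Omega D(s,x)\nabla u\cdot\nabla\psi\dd x$ and $u'=\partial_s u$, its weak form is
\begin{equation}\label{state}
\tau^{-1}\langle u',\psi\rangle+\fd(u,\psi)+\int r(s,x,u)\,u\psi\dd\nu=0\quad(\psi\in H^1(\Omega)),\qquad u(0)=u_0 .
\end{equation}
The following assumptions hold throughout.

\medskip\noindent\textbf{(H1)} \emph{$D(s,x)$ is a bounded measurable symmetric matrix with $D\ge\mu_0>0$. It is Lipschitz in $x$, uniformly in $s$.}

\smallskip\noindent\textbf{(H2)} \emph{$r$ is Borel measurable and $C^2$ in $\xi>0$. The functions $r,r_\xi,r_{\xi\xi}$ are bounded on $\R_+\times\overline\Omega\times I$ for every compact $I\subset(0,\infty)$, and $r(\cdot,\cdot,\xi_0)\ge0$ for some $\xi_0>0$. The crowding coefficient
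\[
\kappa(s,x,\xi):=\xi\,r_\xi(s,x,\xi)
\]
is nonnegative, and it is bounded for $\xi\le1$.}

\smallskip\noindent\textbf{(H3)} \emph{$u_0$ is measurable and lies between two positive constants.}

\medskip
We say that \emph{crowding is strict} if $\inf\kappa>0$ on $\R_+\times\Omega\times I$ for every compact $I\subset(0,\infty)$. We speak of a \emph{fixed tissue} if
\[
D=D(x),\qquad r=r_0(x,\xi)+\alpha_0\varphi(s,x)\one_\Omega(x),
\]
where $r_0$ satisfies (H2) and the \emph{protocol} $\varphi\ge0$ is bounded and measurable. A \emph{positive steady state} for a dose $\Phi(x)$ is a time-independent solution for $\varphi=\Phi$ that lies between positive constants.

\begin{definition}
The \emph{intrinsic burden} is
\[
B(s,u)=\int\beta(s,x,u(x))\dd\nu,\qquad \beta(s,x,\xi)=\int_0^\xi\sigma\,\kappa(s,x,\sigma)\dd\sigma .
\]
\end{definition}

In a fixed tissue, $B$ depends neither on $s$ nor on the protocol. Model \eqref{model} corresponds to $r_0=K_1\xi^{\rho_1-1}-K_2$ in $\Omega$ and $r_0=K_3\xi^{\rho_2-1}$ on $\Gamma$, which gives \eqref{Bpower}. The \emph{Gompertz model} is
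\begin{equation}\label{gomp}
r_0=\kappa_0\log\xi-K_2(x)\ \text{ in }\Omega,\qquad r_0=K_3(x)\ge0\ \text{ on }\Gamma,
\end{equation}
with a constant $\kappa_0>0$. Its carrying capacity may depend on $x$, and $B(u)=\frac{\kappa_0}{2}\|u\|^2$. Crowding is strict in both models.

\section{Well-Posedness and Stability}\label{sec:wp}

For $S>0$ let $W=L^2(0,S;H^1(\Omega))\cap H^1(0,S;H^1(\Omega)')$, which embeds in $C([0,S];L^2(\Omega))$. Let $W_+$ be the set of elements of $W$ that lie between two positive constants. In linearised equations, $r$ and $\kappa$ are evaluated at $(s,x,u(s,x))$.

\begin{proposition}[Existence and differentiability]\label{prop:wp}
Let $\tau,S>0$.
\begin{enumerate}
\item[(i)] Problem \eqref{state} has a unique solution $u=u_\tau\in W_+$, and $u_\tau\le\max(\xi_0,\|u_0\|_\infty)$. The comparison principle holds for sub- and supersolutions in $W_+$.
\item[(ii)] The map $\tau\mapsto u_\tau\in W$ is $C^1$, and $y=\tau\partial_\tau u_\tau$ solves
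\begin{equation}\label{lin}
\tau^{-1}\langle y',\psi\rangle+\fd(y,\psi)+\int(r+\kappa)y\psi\dd\nu=\tau^{-1}\langle u',\psi\rangle,\qquad y(0)=0 .
\end{equation}
\item[(iii)] For $\theta\in\{0,1\}$, the adjoint problem
\begin{equation}\label{adj}
-\tau^{-1}\langle v',\psi\rangle+\fd(v,\psi)+\int(r+\kappa)v\psi\dd\nu=\theta\int\kappa u\psi\dd\nu,\qquad v(S)=u(S),
\end{equation}
has a unique solution in $W$, and it belongs to $W_+$.
\item[(iv)] If $w_1,w_2\in W_+$, $F\in C^2((0,\infty)^2)$ and $\chi\in C^1(\overline\Omega)$, then $\int_\Omega\chi F(w_1,w_2)\dd x$ is absolutely continuous in $s$, with derivative $\sum_i\langle w_i',\chi\,\partial_iF(w_1,w_2)\rangle$.
\end{enumerate}
\end{proposition}

We call a solution on $[0,\infty)$ \emph{persistent} if it is bounded below by a positive constant.

\begin{proposition}[Stability]\label{prop:stab}
Let crowding be strict. Let $u,\hat u$ be solutions for the same $\tau$, with initial data as in (H3), and let $\hat u$ be persistent. Then $\|\log(u(s)/\hat u(s))\|_\infty\le Ce^{-cs}$ for some $C,c>0$. If $D$ and $r$ are $1$-periodic in $s$, then $\hat u(\cdot+n)$ converges uniformly to a positive periodic solution as $n\to\infty$.
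\end{proposition}

Both propositions are proved in Appendix \ref{app}.

\section{Monotonicity with Respect to the Cycle Length}\label{sec:mono}
\subsection{An Entropy Identity}

\begin{lemma}\label{lem:id}
Let $u,y,v$ be as in Proposition \ref{prop:wp}. Put $z=\log(v/u)$ and
\[
\mathcal D_\theta(s)=\int_\Omega uv\,D\nabla z\cdot\nabla z\dd x+\int\kappa u\,(v-\theta u)\,z\dd\nu .
\]
Then
\begin{equation}\label{id}
2(u(S),y(S))+2\theta\tau\int_0^S\!\!\int\kappa uy\dd\nu\dd s
=\|u(S)\|^2+\int_\Omega u_0v(0)\big(z(0)-1\big)\dd x+\tau\int_0^S\mathcal D_\theta\dd s .
\end{equation}
\end{lemma}

\begin{proof}
Test \eqref{lin} with $v$ and \eqref{adj} with $y$, subtract, and integrate in $s$. This gives
\begin{equation}\label{dual}
(u(S),y(S))+\theta\tau\int_0^S\!\!\int\kappa uy\dd\nu\dd s=\int_0^S\langle u',v\rangle\dd s .
\end{equation}
The function $F(u,v)=uv(\log(v/u)-1)$ has $F_u=vz-2v$ and $F_v=uz$. By Proposition \ref{prop:wp}(iv),
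\[
\frac{\mathrm d}{\mathrm ds}\int_\Omega F(u,v)\dd x=\langle u',vz\rangle+\langle v',uz\rangle-2\langle u',v\rangle .
\]
Since $u,v\in W_+$, both $vz$ and $uz$ belong to $L^2(0,S;H^1(\Omega))$. Test \eqref{state} with $vz$ and \eqref{adj} with $uz$. The terms containing $r$ cancel, and the symmetry of $D$ gives
\[
\fd(v,uz)-\fd(u,vz)=\int_\Omega D(u\nabla v-v\nabla u)\cdot\nabla z\dd x=\int_\Omega uv\,D\nabla z\cdot\nabla z\dd x .
\]
Hence $\langle u',vz\rangle+\langle v',uz\rangle=\tau\mathcal D_\theta$. We integrate over $(0,S)$ and use $F(u(S),v(S))=-u(S)^2$. It follows that $2\int_0^S\langle u',v\rangle\dd s$ equals the right-hand side of \eqref{id}. Now use \eqref{dual}.
\end{proof}

\subsection{The Intrinsic Burden}

Define
\[
\mathcal M_S(\tau)=\frac1S\int_0^SB(s,u_\tau(s))\dd s+\frac{\|u_\tau(S)\|^2-\|u_0\|^2}{2\tau S},
\qquad
\overline B(\tau)=\limsup_{S\to\infty}\frac1S\int_0^SB(s,u_\tau(s))\dd s .
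\]
Thus $\mathcal M_S$ is the mean burden over $S$ cycles, of total duration $\tau S$, plus the mean growth rate of $\frac12\|u\|^2$ during that time. The quantity $\overline B$ is also the long-run mean in the original time $t$.

\begin{theorem}[Monotonicity principle]\label{thm:main}
Assume (H1)--(H3).
\begin{enumerate}
\item[(i)] For every $S>0$, the function $\mathcal M_S$ is nondecreasing. More precisely, with $\theta=1$ in \eqref{adj},
\begin{equation}\label{deriv}
2\tau^2S\,\frac{\mathrm d\mathcal M_S}{\mathrm d\tau}=\int_\Omega u_0^2\,\big(ze^z-e^z+1\big)\big|_{s=0}\dd x+\tau\int_0^S\mathcal D_1\dd s\ \ge0 .
\end{equation}
\item[(ii)] The function $\overline B$ is nondecreasing on $(0,\infty)$.
\item[(iii)] Consider a fixed tissue with strict crowding and a $1$-periodic protocol that is not independent of $s$. If $\tau_1<\tau_2$ and $u_\tau$ is persistent for each $\tau\in[\tau_1,\tau_2]$, then $\overline B(\tau_1)<\overline B(\tau_2)$.
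\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\beta_\xi=\xi\kappa$, Proposition \ref{prop:wp}(ii) gives
\[
2\tau^2S\,\frac{\mathrm d\mathcal M_S}{\mathrm d\tau}=2\tau\int_0^S\!\!\int\kappa uy\dd\nu\dd s+2(u(S),y(S))-\|u(S)\|^2+\|u_0\|^2 .
\]
Inserting \eqref{id} and $v=ue^z$ yields the equality in \eqref{deriv}. For all real $z$ we have $ze^z-e^z+1\ge0$. Moreover $\kappa u(v-u)z=\kappa u^2(e^z-1)z\ge0$, so $\mathcal D_1\ge0$.

(ii) Each $u_\tau$ is bounded on $[0,\infty)$, so $\overline B(\tau)=\limsup_{S\to\infty}\mathcal M_S(\tau)$.

(iii) Fix $\tau\in[\tau_1,\tau_2]$. By Proposition \ref{prop:stab}, $u_\tau$ approaches a positive periodic solution $\hat u$, and so $\mathcal M_n(\tau)\to\overline B(\tau)$ along the integers. If $\hat u$ were independent of $s$, the equation would force $\varphi$ to be so too. Hence there is $\chi\in C_c^\infty((0,1)\times\Omega)$ with $\iint\hat u\,\partial_s\chi\ne0$. We extend $\chi$ periodically.

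Take $S=n$, $\theta=1$ and $q=v-u$. Subtracting \eqref{state} from \eqref{adj} gives
\[
2\tau^{-1}\langle u',\chi\rangle=-\tau^{-1}\langle q',\chi\rangle+\fd(q,\chi)+\int_\Omega(r+\kappa)q\chi\dd x .
\]
We move all derivatives onto $\chi$, which (H1) allows. By persistence $r+\kappa$ is bounded, so
\[
\Big|\int_0^n\!\!\int_\Omega u\,\partial_s\chi\Big|\le C\int_0^n\!\!\int_\Omega|q|
\]
with $C$ independent of $n$. Therefore $\liminf_n n^{-1}\int_0^n\!\int_\Omega|q|>0$. Distinguishing $|z|\le\varepsilon$ from $|z|>\varepsilon$, we find
\[
|q|\le(e^\varepsilon-1)u+\varepsilon^{-1}qz .
\]
Also $\int_\Omega qz\le C\mathcal D_1$, because $\kappa u$ is bounded below in $\Omega$. Taking $\varepsilon$ small gives $\liminf_nn^{-1}\int_0^n\mathcal D_1>0$. By \eqref{deriv}, $\liminf_n\frac{\mathrm d}{\mathrm d\tau}\mathcal M_n(\tau)>0$. This holds at every $\tau\in[\tau_1,\tau_2]$, and Fatou's lemma concludes the proof.
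\end{proof}

\begin{rmk}
Equation \eqref{state} is the gradient flow of $\mathcal E(s,u)=\frac12\fd(u,u)+\int\!\int_0^u\xi r\dd\xi\dd\nu$. Testing with $u$ shows that $\mathcal M_S=-\frac2S\int_0^S\mathcal E(s,u_\tau)\dd s$. So (i) says that faster driving does not lower the mean energy, although $\mathcal E$ need not be convex in $u$.
\end{rmk}

We next compare cycles with continuous infusion, using the classical test function of \cite{BO}. In a fixed tissue, let $U$ be a positive steady state for a dose $\Phi$, and put $\eta=\log(u/U)$. For $\chi\in C^1(\overline\Omega)$, test the equation of $u$ with $U^2\chi/u$ and that of $U$ with $U\chi$. The difference, written in the time $t$, is
\begin{multline}\label{eta}
\frac{\mathrm d}{\mathrm dt}\int_\Omega U^2\eta\chi\dd x+\int_\Omega U^2\big(D\nabla\eta\cdot\nabla\chi-\chi\,D\nabla\eta\cdot\nabla\eta\big)\dd x\\
+\int U^2\big(r_0(x,u)-r_0(x,U)\big)\chi\dd\nu=-\alpha_0\int_\Omega U^2(\varphi-\Phi)\chi\dd x .
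\end{multline}

\begin{proposition}\label{prop:inf}
In a fixed tissue, let $\varphi$ be $1$-periodic. Suppose that the mean dose $\Phi=\int_0^1\varphi\dd s$ has a positive steady state $U$. Then $B(U)\le\overline B(\tau)$ for all $\tau>0$.
\end{proposition}

\begin{proof}
Since $\partial_\xi r_0\ge0$, we have $\beta(u)-\beta(U)=\int_U^u\xi^2\partial_\xi r_0\dd\xi\ge U^2(r_0(u)-r_0(U))$. Take $\chi=1$ in \eqref{eta} and integrate over $n$ cycles:
\[
\int_0^{n\tau}\big(B(u)-B(U)\big)\dd t\ge-\Big[\int_\Omega U^2\eta\dd x\Big]_{t=0}^{t=n\tau}.
\]
The right-hand side is bounded below independently of $n$, because $u$ is bounded above. Divide by $n\tau$ and let $n\to\infty$.
\end{proof}

\subsection{Gompertz Growth and the Peak of the $L^2$ Norm}

Given $\kappa_0\ge0$, define the following weighted average of a function $\ell$ over $[0,s]$:
\[
(E_\tau\ell)(s)=e^{-\kappa_0\tau s}\ell(0)+\kappa_0\tau\int_0^se^{-\kappa_0\tau(s-\sigma)}\ell(\sigma)\dd\sigma .
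\]
The weights are nonnegative and have total mass one.

\begin{theorem}\label{thm:gomp}
Assume (H1)--(H3). Suppose that $\kappa$ equals a constant $\kappa_0\ge0$ in $\Omega$ and vanishes on $\Gamma$. Put $\ell_\tau(s)=\log\|u_\tau(s)\|$. Then, for $\tau_1<\tau_2$ and all $s\ge0$,
\begin{equation}\label{point}
\ell_{\tau_1}(s)\le\frac{\tau_1}{\tau_2}\,\ell_{\tau_2}(s)+\Big(1-\frac{\tau_1}{\tau_2}\Big)(E_{\tau_1}\ell_{\tau_2})(s).
\end{equation}
Consequently $\max_{[0,S]}\|u_\tau\|$ is nondecreasing in $\tau$ for every $S$. If $\kappa_0>0$, so is $\limsup_{s\to\infty}\|u_\tau(s)\|$.
\end{theorem}

\begin{proof}
\emph{Step 1: a differential inequality.} Fix $S$, take $\theta=0$ in \eqref{adj}, and write $k=\kappa_0\tau$ and $\ell=\ell_\tau$. Testing \eqref{state} with $v$ and \eqref{adj} with $u$ shows that $P=(u,v)$ satisfies $P'=kP$. Hence $P(s)=\|u(S)\|^2e^{-k(S-s)}$. By Jensen's inequality,
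\[
\int_\Omega uvz\dd x=\int_\Omega uv\log\frac{uv}{u^2}\dd x\ge P\log\frac{P}{\|u\|^2}=P(s)\big[2\ell(S)-2\ell(s)-k(S-s)\big].
\]
We use this in \eqref{id}, both at $s=0$ and in $\tau\mathcal D_0\ge k\int_\Omega uvz$. After division by $\|u(S)\|^2$ we obtain
\[
2\tau\partial_\tau\ell(S)\ge2\ell(S)-2(E_\tau\ell)(S)+\Big(1-e^{-kS}-kSe^{-kS}-\int_0^{kS}\sigma e^{-\sigma}\dd\sigma\Big).
\]
The last bracket vanishes. Since $S$ is arbitrary,
\begin{equation}\label{diffineq}
\tau\partial_\tau\ell_\tau\ge(1-E_\tau)\ell_\tau .
\end{equation}

\emph{Step 2: integration in $\tau$.} Subtracting the constant $\log\|u_0\|$ from $\ell_\tau$ changes neither \eqref{point} nor \eqref{diffineq}. We may therefore work in the space of continuous functions on $[0,S]$ that vanish at $0$. Let $\mathcal I\ell(s)=\int_0^s\ell$. On this space $1-E_\tau=(1+\kappa_0\tau\mathcal I)^{-1}$. For $\tau\ge\tau_1$ the operator
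\[
R_\tau=\frac{\tau_1}{\tau}+\Big(1-\frac{\tau_1}{\tau}\Big)E_{\tau_1}=\frac{\tau_1}{\tau}(1+\kappa_0\tau\mathcal I)(1+\kappa_0\tau_1\mathcal I)^{-1}
\]
preserves positivity, and $\tau\partial_\tau R_\tau=-R_\tau(1-E_\tau)$. By \eqref{diffineq},
\[
\tau\partial_\tau(R_\tau\ell_\tau)=R_\tau\big(\tau\partial_\tau\ell_\tau-(1-E_\tau)\ell_\tau\big)\ge0 .
\]
Since $R_{\tau_1}$ is the identity, $\ell_{\tau_1}\le R_{\tau_2}\ell_{\tau_2}$, which is \eqref{point}.

The right-hand side of \eqref{point} is an average of $\ell_{\tau_2}$ over $[0,s]$. If $\kappa_0>0$, the weight that it gives to any fixed bounded interval tends to zero as $s\to\infty$. The last two assertions follow.
\end{proof}

\begin{rmk}
(i) For spatially homogeneous data and zero boundary flux, every step is an equality. So \eqref{point} is sharp.

(ii) For $\kappa_0=0$ the equation is linear, and \eqref{point} says that $(\tau s)^{-1}\log(\|u_\tau(s)\|/\|u_0\|)$ is nondecreasing in $\tau$. Letting $s\to\infty$ recovers the monotonicity in \cite[Theorem 1.1]{LLPZ} for Neumann and Robin conditions.
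\end{rmk}

\section{The Converse}\label{sec:conv}
\subsection{Problem Setting}

Call a function of $(x,\xi)$ \emph{smooth} if its restriction to $x\in\Omega$ extends to $C^\infty(\overline\Omega\times(0,\infty))$ and its restriction to $x\in\Gamma$ is $C^\infty$. In this section we add the following assumption.

\medskip\noindent\textbf{(H4)} \emph{The tissue is fixed, $D\in C^\infty(\overline\Omega)$ is scalar, $r_0$ is smooth, and crowding is strict. The dose $\Phi\in C^\infty(\overline\Omega)$ is positive on $\overline\Omega$ and has a positive steady state $U$.}

\medskip\noindent By elliptic regularity, $U\in C^\infty(\overline\Omega)$. Given a smooth $j$, put $J(u)=\int j(x,u)\dd\nu$ and
\[
\overline J(\tau)=\limsup_{S\to\infty}\frac1S\int_0^SJ(u_\tau)\dd s,\qquad \Pi(\tau)=\limsup_{s\to\infty}\|u_\tau(s)\|^2 .
\]
We use the protocols
\begin{equation}\label{prot}
\varphi_\varepsilon(s,x)=\Phi(x)+\varepsilon\re\big(\psi(x)e^{2\pi is}\big),\qquad\psi\in C_c^\infty(\Omega;\mathbb C),
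\end{equation}
which all have mean dose $\Phi$.

\subsection{Protocols for which the Shorter Cycle Is Worse}

\begin{theorem}\label{thm:conv}
Assume (H1)--(H4), and let $0<\tau_1<\tau_2$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that there is no constant $c$ such that
\begin{equation}\label{rigid}
j_\xi(x,U(x))=c\,\beta_\xi(x,U(x))\quad\text{in }\Omega\text{ and on }\Gamma .
\end{equation}
Then there is $\psi$ such that $\overline J(\tau_1)>\overline J(\tau_2)$ under $\varphi_\varepsilon$, for all small $\varepsilon>0$.
\item[(ii)] Suppose that $\kappa(x,U(x))$ is not constant in $\Omega$, or does not vanish identically on $\Gamma$. Then there is $\psi$ such that $\Pi(\tau_1)>\Pi(\tau_2)$ under $\varphi_\varepsilon$, for all small $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work in the time $t$ and put $\omega=2\pi/\tau$, so that $\omega_1>\omega_2$. The functions $\kappa$, $j$ and their derivatives are evaluated at $(x,U(x))$.

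\emph{Step 1: the periodic response.} Let $A$ be the self-adjoint operator on the complex space $H=L^2(\Omega,U^2\dd x)$ associated with the coercive form
\[
\fa(X,Y)=\int_\Omega U^2D\nabla X\cdot\nabla\overline Y\dd x+\int\kappa U^2X\overline Y\dd\nu ,\qquad X,Y\in H^1(\Omega).
\]
Thus $AX=-U^{-2}\dv(U^2D\nabla X)+\kappa X$, with $D\partial_{\mathbf n}X+\kappa X=0$ on $\Gamma$. The strong form of \eqref{eta} is
\begin{align*}
\partial_t\eta-U^{-2}\dv(U^2D\nabla\eta)-D|\nabla\eta|^2+r_0(x,Ue^\eta)-r_0(x,U)&=-\varepsilon\alpha_0\re(\psi e^{i\omega t})&&\text{in }\Omega,\\
D\partial_{\mathbf n}\eta+r_0(x,Ue^\eta)-r_0(x,U)&=0&&\text{on }\Gamma .
\end{align*}
Its linearisation at $\eta=0$ is $\partial_t+A$, together with the above boundary operator. Fix $\gamma\in(0,1)$. Since $\inf_\Omega\kappa>0$ and $\kappa\ge0$ on $\Gamma$, the maximum principle and Schauder theory \cite{Hess,LSU} make this linearisation an isomorphism
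\[
C^{1+\gamma/2,2+\gamma}(\R\times\overline\Omega)\to C^{\gamma/2,\gamma}(\R\times\overline\Omega)\times C^{(1+\gamma)/2,1+\gamma}(\R\times\Gamma)
\]
on $\tau$-periodic functions. The implicit function theorem gives a periodic solution with
\begin{equation}\label{resp}
\eta=\varepsilon\re(Ze^{i\omega t})+O(\varepsilon^2),\qquad Z=-\alpha_0(A+i\omega)^{-1}\psi,
\end{equation}
in the first of these spaces. By Proposition \ref{prop:stab}, $\overline J$ and $\Pi$ may be computed on this solution. We write $Z_1,Z_2$ for the amplitudes at $\omega_1,\omega_2$.

\emph{Step 2: expansion of the mean.} Let $p\in C^\infty(\overline\Omega)$ be the real solution of
\begin{equation}\label{p}
\fa(p,\chi)=\int j_\xi U\chi\dd\nu\qquad\text{for all real }\chi\in H^1(\Omega).
\end{equation}
Take $\chi=p$ in \eqref{eta} and average over a period. The time derivative and the right-hand side disappear. We have
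\[
r_0(x,Ue^\eta)-r_0(x,U)=\kappa\eta+\tfrac12U\kappa_\xi\eta^2+O(|\eta|^3).
\]
Therefore the time average of $\int j_\xi U\eta\dd\nu=\fa(p,\eta)$ equals that of
\[
\int_\Omega pU^2D|\nabla\eta|^2\dd x-\frac12\int pU^3\kappa_\xi\eta^2\dd\nu+O(\varepsilon^3).
\]
Inserting this into the Taylor expansion of $j(x,Ue^\eta)$ and using \eqref{resp}, we get
\begin{equation}\label{expand}
\overline J(\tau)=J(U)+\frac{\varepsilon^2}{2}Q(Z,Z)+O(\varepsilon^3).
\end{equation}
Here $Q$ is the Hermitian form
\[
Q(X,Y)=\int_\Omega pU^2D\nabla X\cdot\nabla\overline Y\dd x+\int gX\overline Y\dd\nu,\qquad g=\tfrac12\big(Uj_\xi+U^2j_{\xi\xi}-pU^3\kappa_\xi\big),
\]
which does not depend on $\tau$.

\emph{Step 3: proof of (i).} If $p$ were a constant $c$, then \eqref{p} would give $j_\xi U=c\kappa U^2$ in $\Omega$ and on $\Gamma$, which is \eqref{rigid}. So there are a unit vector $\mathbf e$ and a ball in $\Omega$ on which $\mathbf e\cdot\nabla p<0$. Let $\chi\not\equiv0$ be a real smooth function with compact support in this ball. For $k\ge1$ put
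\[
X=\chi(x)\,e^{ik\mathbf e\cdot x},\qquad\psi=-\alpha_0^{-1}(A+i\omega_1)(A+i\omega_2)X\in C_c^\infty(\Omega;\mathbb C).
\]
Then $Z_1=(A+i\omega_2)X$ and $Z_2=(A+i\omega_1)X$. Expanding the two squares gives
\begin{equation}\label{diffQ}
Q(Z_1,Z_1)-Q(Z_2,Z_2)=(\omega_1-\omega_2)\big[2\im Q(X,AX)-(\omega_1+\omega_2)Q(X,X)\big].
\end{equation}
An integration by parts yields
\[
Q(X,AX)=\int_\Omega pU^2|AX|^2-\int_\Omega U^2D\,(\nabla p\cdot\nabla X)\,\overline{AX}+\int_\Omega(g-p\kappa U^2)X\,\overline{AX}.
\]
The first term is real. Moreover $\nabla X=ik\mathbf eX+O(1)$ and $AX=Dk^2X+O(k)$ uniformly. Hence
\[
\im Q(X,AX)=-k^3\int_\Omega U^2D^2(\mathbf e\cdot\nabla p)\chi^2\dd x+O(k^2),\qquad Q(X,X)=O(k^2).
\]
So \eqref{diffQ} is positive for large $k$. Fix such a $k$ and apply \eqref{expand}.

\emph{Step 4: proof of (ii).} Put $G_l=(A-i\omega_l)^{-1}1$ for $l=1,2$. By \eqref{resp},
\[
\Pi(\tau_l)=\|U\|^2+2\varepsilon|(Z_l,1)_H|+O(\varepsilon^2)=\|U\|^2+2\varepsilon\alpha_0|(\psi,G_l)_H|+O(\varepsilon^2).
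\]
Both $G_l$ are nonzero. Suppose that $G_1=cG_2$. Applying $A-i\omega_1$ gives $1=c\,(1+i(\omega_2-\omega_1)G_2)$. So $G_2$ is constant, and $1$ is an eigenfunction of $A$. By the definition of $\fa$, this means that $\kappa$ is constant in $\Omega$ and zero on $\Gamma$, which is excluded. Hence $G_1,G_2$ are linearly independent. As $C_c^\infty(\Omega;\mathbb C)$ is dense in $H$, it contains some $\psi$ with $(\psi,G_2)_H=0$ and $(\psi,G_1)_H\ne0$. This proves (ii).
\end{proof}

\subsection{Characterisation of the Burden and of the Gompertz Law}

Below, ``near $\Phi$'' means for all smooth $1$-periodic protocols in some $L^\infty$ neighbourhood of $\Phi$. ``Near $U$'' means for all $x\in\overline\Omega$ and $|\xi-U(x)|<\delta$, for some $\delta>0$.

\begin{corollary}\label{cor:char}
Assume (H1)--(H4) and fix $0<\tau_1<\tau_2$.
\begin{enumerate}
\item[(i)] We have $\overline J(\tau_1)\le\overline J(\tau_2)$ near $\Phi$ if and only if $j(x,\xi)=c\,\beta(x,\xi)+j_0(x)$ near $U$, for a constant $c\ge0$ and a function $j_0$.
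\item[(ii)] The following are equivalent:
\begin{enumerate}
\item[(a)] near $\Phi$, the long-run mean of $\|u_\tau\|^2$ is no larger at $\tau_1$ than at $\tau_2$;
\item[(b)] near $\Phi$, $\Pi(\tau_1)\le\Pi(\tau_2)$;
\item[(c)] near $U$, the coefficient $\kappa$ is a positive constant in $\Omega$ and zero on $\Gamma$. That is, growth is Gompertzian with a constant rate and the boundary condition is linear.
\end{enumerate}
\end{enumerate}
\end{corollary}

\begin{proof}
\emph{Sufficiency.} Let $\delta>0$. By strict crowding, $Ue^{\delta}$ and $Ue^{-\delta}$ are a supersolution and a subsolution for every $\tau$, once $\|\varphi-\Phi\|_\infty$ is small. The solution starting from $U$ stays between them. By Proposition \ref{prop:stab} the long-run quantities do not depend on $u_0$, so we may take $u_0=U$. The ``if'' part of (i) and the implication (c)$\Rightarrow$(a) now follow from Theorem \ref{thm:main}(ii). The proof of Theorem \ref{thm:gomp} uses the hypothesis on $\kappa$ only along the solutions $u_\tau$, so it gives (c)$\Rightarrow$(b).

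\emph{Necessity in (i).} By Theorem \ref{thm:conv}(i), every positive steady state $V$ for a smooth dose close to $\Phi$ satisfies \eqref{rigid} with some constant $c(V)$. Since $\beta_\xi>0$ in $\Omega$, two such states that agree at a point of $\Omega$ have the same constant.

For small real $h$, the implicit function theorem gives steady states $U_h$ for the doses $\Phi+h$. They form a smooth curve in $C^{2+\gamma}(\overline\Omega)$, each $U_h$ is smooth, and
\[
\partial_h\log U_h\big|_{h=0}=-\alpha_0A^{-1}1<0\quad\text{on }\overline\Omega
\]
by the strong maximum principle and Hopf's lemma. So the graphs of the $U_h$ fill a neighbourhood of the graph of $U$.

Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on a ball, and put $V_h=U+\chi(U_h-U)$. This function satisfies the boundary condition. It is the steady state for the smooth dose
\[
\alpha_0^{-1}\big(V_h^{-1}\dv(D\nabla V_h)-r_0(x,V_h)\big),
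\]
which tends to $\Phi$ uniformly as $h\to0$. Since $V_h=U_h$ on the ball and $V_h=U$ near $\Gamma$, we get $c(U_h)=c(V_h)=c(U)=:c$. Thus $j_\xi=c\beta_\xi$ near $U$. Finally, $c<0$ is excluded by Theorem \ref{thm:main}(iii).

\emph{Necessity in (ii).} Take $j=\frac12\xi^2\one_\Omega(x)$. Then \eqref{rigid} says exactly that $\kappa(x,U)$ is constant in $\Omega$ and zero on $\Gamma$. By Theorem \ref{thm:conv}, each of (a) and (b) forces \eqref{rigid} at all the steady states just considered. The same argument gives $j_\xi=c\beta_\xi$ near $U$, which is (c).
\end{proof}

\section{Application to the Optimal Control Problem}\label{sec:app}

Let $\mathcal P$ be any set of bounded $1$-periodic protocols with $\mathbf a\le\varphi\le\mathbf b$. It may encode compulsory rest periods, on--off dosing, or a restriction to one site at a time. The toxicity per unit time,
\[
\mathcal T(\varphi)=\frac{\lambda}{p_c}\int_0^1\!\!\int_\Omega\varphi^{p_c}\dd x\dd s,
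\]
does not depend on $\tau$. For a constant $\zeta>0$, the long-run version of \eqref{cost} has cost and feasible set
\[
\mathcal C_\tau(\varphi)=\limsup_{S\to\infty}\frac1{2S}\int_0^S\|u_\tau\|^2\dd s+\mathcal T(\varphi),\qquad
\mathcal F_\tau=\Big\{\varphi\in\mathcal P:\ \sup_{s\ge0}\|u_\tau(s)\|^2\le\zeta\Big\}.
\]

\begin{corollary}\label{cor:app}
Assume (H1) and (H3), and let $0<\tau_1<\tau_2$.
\begin{enumerate}
\item[(i)] For the Gompertz model \eqref{gomp}, we have $\mathcal F_{\tau_2}\subset\mathcal F_{\tau_1}$ and $\mathcal C_{\tau_1}\le\mathcal C_{\tau_2}$ on $\mathcal P$. Hence $\inf_{\mathcal F_\tau}\mathcal C_\tau$ is nondecreasing in $\tau$.
\item[(ii)] For model \eqref{model}, the value $\inf_{\mathcal P}(\overline B(\tau)+\mathcal T)$, with $B$ given by \eqref{Bpower}, is nondecreasing in $\tau$.
\item[(iii)] Let model \eqref{model} satisfy (H4), with $\mathbf a,\mathbf b$ continuous, $\mathbf a<\Phi<\mathbf b$ in $\Omega$, and $u_0\le U/2$. Let $\mathcal P$ contain all smooth $1$-periodic protocols between $\mathbf a$ and $\mathbf b$. Then $\mathcal C_{\tau_1}(\varphi)>\mathcal C_{\tau_2}(\varphi)$ for some $\varphi\in\mathcal P$, and $\mathcal F_{\tau_2}\not\subset\mathcal F_{\tau_1}$ for some $\zeta$.
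\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorems \ref{thm:main}(ii) and \ref{thm:gomp}. In (iii) we have $\kappa=(\rho_2-1)K_3U^{\rho_2-1}>0$ on $\Gamma$. So both parts of Theorem \ref{thm:conv} apply, the first with $j=\frac12\xi^2\one_\Omega$. For small $\varepsilon$ the protocols \eqref{prot} belong to $\mathcal P$, and $u_0$ lies below the periodic solutions \eqref{resp}. By comparison, $\sup_s\|u_{\tau_l}(s)\|^2=\Pi(\tau_l)$. It remains to choose $\zeta$ between $\Pi(\tau_2)$ and $\Pi(\tau_1)$.
\end{proof}

The simulations of \cite{LBH} use $\rho_1=3$ and $\rho_2=2$. For these exponents the burden that shorter cycles never increase is $\frac12\int_\Omega K_1u^4+\frac13\int_\Gamma K_3u^3$.

\section{Conclusion and Perspectives}\label{sec:end}

Under (H1)--(H3), shorter cycles at equal dose intensity never increase the long-run intrinsic burden. In the smooth setting (H4), no essentially different integral of the density has this property. The $L^2$ cost and the $L^2$ state constraint of \cite{LBH} follow the rule ``shorter is better'' precisely for Gompertz growth with a constant rate and a linear boundary condition.

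The results have three limits. The finite-horizon statements compare equal numbers of cycles, and hence different durations. The control is the drug concentration itself, so pharmacokinetics is not modelled. There is also a single cell population, so drug resistance is not covered. Whether a monotone burden exists for competing sensitive and resistant populations is left open.

\appendix
\section{Proofs of the Results of Section \ref{sec:wp}}\label{app}
\subsection{Proof of Proposition \ref{prop:wp}}

We use the trace inequality $\int\psi^2\dd\nu\le\varepsilon\|\nabla\psi\|^2+C_\varepsilon\|\psi\|^2$. Let $f(s,x,\xi)$ be uniformly Lipschitz in $\xi\in\R$, with $f(\cdot,\cdot,0)$ bounded. By the variational theory of parabolic equations \cite{Lions}, the problem
\[
\tau^{-1}\langle w',\psi\rangle+\fd(w,\psi)+\int f(s,x,w)\psi\dd\nu=\langle h,\psi\rangle
\]
has a unique solution in $W$. It is a Lipschitz function of $(w(0),h)\in L^2(\Omega)\times L^2(0,S;H^1(\Omega)')$. Testing with the positive part of a difference and using Gr\"onwall's lemma gives the comparison principle.

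We also need barriers. Choose $\varrho\in C^2(\overline\Omega)$ with $\varrho\ge0$ and $\nabla\varrho=\mathbf n$ on $\Gamma$. Put
\[
w^\pm=\exp\big(\pm(L_0+L_1\varrho(x)+L_2s)\big),\qquad L_0\ge0.
\]
Given $C>0$, take $L_1=C/\mu_0$ and then $L_2$ large. By (H1),
\begin{equation}\label{barrier}
\pm\big(\tau^{-1}\partial_sw^\pm-\dv(D\nabla w^\pm)\big)\ge Cw^\pm\ \text{ in }\Omega,\qquad\pm D\nabla w^\pm\cdot\mathbf n\ge Cw^\pm\ \text{ on }\Gamma .
\end{equation}
The choice is uniform for $\tau$ in a compact subset of $(0,\infty)$.

(i) The constant $M=\max(\xi_0,\|u_0\|_\infty)$ is a supersolution. Since $r$ is nondecreasing in $\xi$, it is bounded above by some $C>0$ for $\xi\le M$. Hence $w^-$ is a subsolution, with $w^-(0)\le u_0$, when $L_0$ is large. Extend $\xi r(s,x,\xi)$ by constants in $\xi$ outside $[\min w^-,M]$, where the minimum is over $[0,S]\times\overline\Omega$. The solution of the modified problem lies between $w^-$ and $M$, so it solves \eqref{state}. Uniqueness and comparison in $W_+$ follow by a similar truncation.

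(ii) For $\tilde\tau$ near $\tau$, the difference $w=u_{\tilde\tau}-u_\tau$ vanishes at $s=0$ and solves
\[
\tilde\tau^{-1}\langle w',\psi\rangle+\fd(w,\psi)+\int\tilde c\,w\psi\dd\nu=(\tau^{-1}-\tilde\tau^{-1})\langle u_\tau',\psi\rangle .
\]
Here $\tilde c$ is the mean of $\partial_\xi(\xi r)=r+\kappa$ between $u_\tau$ and $u_{\tilde\tau}$, and it is uniformly bounded. So $\|w\|_W=O(|\tilde\tau-\tau|)$, and $\tilde c\to r+\kappa$ in measure. Let $y$ solve \eqref{lin}. By dominated convergence, $(\tilde c-r-\kappa)y\to0$ in $L^2(\dd s\dd\nu)$. The energy estimate then gives $\tau w/(\tilde\tau-\tau)\to y$ in $W$. The same argument shows that $y$ depends continuously on $\tau$.

(iii) After reversal of time, \eqref{adj} is a linear problem with a bounded potential, a bounded nonnegative source, and an initial value between positive constants. By \eqref{barrier} with $C$ and $L_0$ large, its solution lies between $w^-$ and $w^+$.

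(iv) Extend $w_1,w_2$ by reflection in $s$ and mollify in $s$. The mollified functions obey the same bounds, satisfy the formula, and converge in $W$. The corresponding functions $\chi\,\partial_iF$ are bounded in $L^2(0,S;H^1(\Omega))$ and converge in $L^2$. They therefore converge weakly in $L^2(0,S;H^1(\Omega))$, and the integrated formula passes to the limit. \qed

\subsection{Proof of Proposition \ref{prop:stab}}

Let $C=\|\log(u(0)/\hat u(0))\|_\infty$. Let $\kappa_*>0$ be a lower bound for $\kappa$ when $x\in\Omega$ and $e^{-C}\inf\hat u\le\xi\le e^C\sup\hat u$. Put $\delta(s)=Ce^{-\kappa_*\tau s}$. The quantity $\pm(r(s,x,e^{\pm\delta}\hat u)-r(s,x,\hat u))$ is at least $\kappa_*\delta=-\delta'/\tau$ in $\Omega$, and it is nonnegative on $\Gamma$. So $e^{\delta}\hat u$ is a supersolution and $e^{-\delta}\hat u$ is a subsolution. This proves the estimate.

In the periodic case, apply the estimate to $u=\hat u(\cdot+1)$. It shows that $\log\hat u(\cdot+n)$ is a Cauchy sequence in $L^\infty(\R_+\times\Omega)$. The limit of $\hat u(\cdot+n)$ is positive and periodic, and it is a solution by continuous dependence on the initial value. \qed

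\begin{thebibliography}{99}

\bibitem{BFG} S. Bittanti, G. Fronza, G. Guardabassi, Periodic control: a frequency domain approach, \emph{IEEE Trans. Automat. Control} 18 (1973), 33--38.

\bibitem{BO} H. Brezis, L. Oswald, Remarks on sublinear elliptic equations, \emph{Nonlinear Anal.} 10 (1986), 55--64.

\bibitem{BGP} I. M. Bulai, F. Gladiali, B. Pellacci, Optimization of the total tumor population under Gompertz growth, arXiv:2607.24468 (2026).

\bibitem{FPS} L. A. Fern\'andez, C. Pola, J. S\'ainz-Pardo, A mathematical justification for metronomic chemotherapy in oncology, arXiv:2110.07250 (2021).

\bibitem{HBB} D. Hanahan, G. Bergers, E. Bergsland, Less is more, regularly: metronomic dosing of cytotoxic drugs can target tumor angiogenesis in mice, \emph{J. Clin. Invest.} 105 (2000), 1045--1047.

\bibitem{Hess} P. Hess, \emph{Periodic-Parabolic Boundary Value Problems and Positivity}, Pitman Res. Notes Math. 247, Longman, 1991.

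\bibitem{HMP} V. Hutson, K. Mischaikow, P. Pol\'a\v cik, The evolution of dispersal rates in a heterogeneous time-periodic environment, \emph{J. Math. Biol.} 43 (2001), 501--533.

\bibitem{HSV} V. Hutson, W. Shen, G. T. Vickers, Estimates for the principal spectrum point for certain time-dependent parabolic operators, \emph{Proc. Amer. Math. Soc.} 129 (2001), 1669--1679.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LBH} D. Lassounon, A. Belmiloudi, M. Haddou, Optimal control problem with mixed control and state constraints for cancer chemotherapy and treatment optimization, arXiv:2606.21765 (2026).

\bibitem{LLW} Y. Li, Y. Lou, Z.-C. Wang, Qualitative properties of the principal Floquet bundle and their applications, arXiv:2609.26385 (2026).

\bibitem{Lions} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, 1969.

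\bibitem{Liu} S. Liu, On principal eigenvalues of linear time-periodic parabolic systems: symmetric mutation case, arXiv:2501.08630 (2025).

\bibitem{LLPZ} S. Liu, Y. Lou, R. Peng, M. Zhou, Monotonicity of the principal eigenvalue for a linear time-periodic parabolic operator, \emph{Proc. Amer. Math. Soc.} 147 (2019), 5291--5302.

\bibitem{WLSV} H. Wu, W.-T. Li, J.-W. Sun, H.-H. Vo, Principal spectral theory and asymptotic analysis for time-periodic cooperative systems with temporally nonlocal dispersal, arXiv:2602.09436 (2026).

\end{thebibliography}
\end{document}
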